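\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\e}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\oP}{o_{\mathrm{P}}}
\newcommand{\OP}{O_{\mathrm{P}}}

\title{\sc On the Efficiency of Serial Rank Tests\\ under Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The serial versions of the Chernoff--Savage and ``$6/\pi$'' results require innovations with finite variance. We study what happens without that assumption, for tests of randomness against AR(1) alternatives whose innovation density has finite Fisher information for location. Detectability is governed by $\lambda_n=n\E\min(\theta^2\e^2,1)$. We show that the best rank tests locally match the best tests that know the density up to location if and only if the density is in the domain of attraction of the normal law. In the range $\lambda_n=o(\sqrt n)$, one distribution-free test is consistent at all these densities as soon as $\lambda_n\to\infty$. No test based on ranks alone has this property: the best threshold a single rank test can guarantee for $\lambda_n$ is of order $\sqrt{\log n}$. Finally, if the variance is infinite but some fractional moment is finite, the Spearman, Kendall and van der Waerden autocorrelations have efficiency zero. Under Student or symmetric stable densities of index less than two, this is so even with respect to the exactly calibrated ordinary autocorrelation, which reverses the serial Chernoff--Savage inequality.
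\end{abstract}

\section{Introduction}

In Pitman's approach, tests of a given level $\alpha\in(0,1)$ are compared by counting observations. Fix $\beta\in(\alpha,1)$, and let $n_f(\phi;\theta)$ be the smallest sample size at which the test $\phi$ has power at least $\beta$ against the alternative $\theta$, under density $f$. The asymptotic relative efficiency $\mathrm{ARE}_f(\phi_1/\phi_2)$ is the limit of $n_f(\phi_2;\theta)/n_f(\phi_1;\theta)$ as $\theta\to0$.

For location and regression, the Wilcoxon, van der Waerden and Student tests satisfy
\begin{equation}\label{classical}
\mathrm{ARE}_f(\phi_{\rm vdW}/\phi_{\mathcal N})\ge1,\qquad
\mathrm{ARE}_f(\phi_{\rm W}/\phi_{\rm vdW})\le 6/\pi .
\end{equation}
These bounds are due to Chernoff and Savage \cite{CS} and to Hodges and Lehmann \cite{HL}. The second one involves no moments, and is approached under very heavy tails. More generally, heavy tails are a standard reason for using ranks; see \cite{HSVV} for stable errors.

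A parallel theory exists for time series. Hallin, Ingenbleek and Puri \cite{HIP} showed that serial rank statistics yield asymptotically most powerful tests of randomness against ARMA alternatives. Hallin and Werker \cite{HW} explained the efficiency of ranks by a general principle for locally asymptotically normal models; see \cite{HWZ} for a recent development. The first bound in \eqref{classical} was extended to autocorrelations by Hallin \cite{H94}. Hallin, Swan and Verdebout \cite{HSV} obtained a serial version of the second, with constant $(6/\pi)^2$, for symmetric densities.

These ARMA results assume a finite variance. In \cite{HSV}, for instance, the nonserial AREs are given for all Student densities, but the serial ones are left undefined below two degrees of freedom. The serial theory thus stops where ranks are expected to be most useful. Our purpose is to find out whether ranks remain efficient beyond that point.

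Consider the model
\begin{equation}\label{model}
X_t=\theta X_{t-1}+\e_t,\qquad t=1,\dots,n,\quad X_0=0,\quad|\theta|<1,
\end{equation}
where the $\e_t$ are independent copies of a variable $\e$ whose density $f$ has finite Fisher information for location. The null hypothesis is that the observations are i.i.d. Put
\begin{equation}\label{lambda}
\Delta(\theta):=\E\min(\theta^2\e^2,1),\qquad \lambda_n:=n\Delta(\theta_n),
\end{equation}
and call a sequence of alternatives $\theta_n$ \emph{local} if $\lambda_n$ is bounded. We prove four results, the first three without any condition on the tails of $f$.
\begin{itemize}
\item[(A)] The optimal sample size is of order $1/\Delta(\theta)$. One distribution-free test $\phi_{\rm S}$, which uses the magnitudes of the observations, attains this order at every $f$ (Proposition~\ref{boundary}).
\item[(B)] Rank tests tailored to $f$ and $\theta$ also attain this order. They attain the local power envelope of the tests that know $f$ up to location \emph{if and only if} $f$ is in the domain of attraction of the normal law (Proposition~\ref{suff}).
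\item[(C)] No single rank test attains the optimal order at every $f$. In the range $\lambda_n=o(\sqrt n)$, one rank test is consistent at every $f$ when $\lambda_n/\sqrt{\log n}\to\infty$, and no rank test allows a threshold of smaller order (Proposition~\ref{price}).
\item[(D)] If $\E\e^2=\infty$ and $\E|\e|^\delta<\infty$ for some $\delta>0$, the usual rank autocorrelations have efficiency zero with respect to $\phi_{\rm S}$. Under symmetric densities with power tails of index less than two, they have efficiency zero with respect to the ordinary autocorrelation, used with its exact critical values (Proposition~\ref{auto}).
\end{itemize}

For regularly varying tails, it is well known that sample autocorrelations, M-estimators and maximum likelihood estimators converge faster than $\sqrt n$; see \cite{DR,DKL,ACD}. It is also known that downweighting large regressors brings the rate back to $\sqrt n$ \cite{Ling}. This makes (D) plausible for such tails. We know of no earlier version of (B) or (C), which concern all rank tests. The order $\sqrt{\log n}$ in (C) is that of the squared separation radius found by Wei, Wainwright and Guntuboyina \cite{WWG} for testing a Gaussian mean against the monotone cone. The reason is that ranks reveal the order of the shifts $\theta X_{t-1}$, but not their sizes. Our lower bound uses the second-moment method of Ingster (see \cite{IS}).

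Section~\ref{main} starts with three lemmas, and then establishes (A)--(D) in Sections~\ref{secA}--\ref{secD}. Section~\ref{values} illustrates the results on the Student family.

\section{Asymptotic efficiencies of serial rank tests}\label{main}

Let $\F$ be the class of absolutely continuous densities $f$ with $\I(f):=\E\varphi_f^2(\e)<\infty$, where $\varphi_f:=-f'/f$. Such densities are bounded, $\E\varphi_f(\e)=0$, and $f^{1/2}$ is differentiable in quadratic mean (see \cite{vdV}, Chapter~7). Moreover,
\begin{equation}\label{shift}
H^2(a):=1-\!\int\!\sqrt{f(x)f(x-a)}\,dx\le C\min(a^2,1),\qquad
\int\!|f(x)-f(x-a)|\,dx\le C\min(|a|,1).
\end{equation}
Here and below, $c$ and $C$ are positive constants that do not depend on $n$ or $\theta$. Write $F$ for the distribution function of $\e$, and
\[
G(x):=\Pb(|\e|>x),\qquad U(x):=\E[\e^2;|\e|\le x].
\]
Then $\Delta(\theta)=\theta^2U(1/|\theta|)+G(1/|\theta|)$. As $|\theta|\downarrow0$, $\Delta(\theta)$ decreases to zero and $\Delta(\theta)/\theta^2$ increases to $\E\e^2$. In particular, $\Delta(\theta)\ge c\theta^2$. By L\'evy's criterion, $f$ is in the domain of attraction of the normal law if and only if $x^2G(x)/U(x)\to0$ as $x\to\infty$. Denote by $\F_{\rm N}$ the set of such $f\in\F$.

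Let $\Pb_\theta$ be the law of the sample \eqref{model}, and $R=(R_1,\dots,R_n)$ its vector of ranks. Tests may be randomized. A \emph{rank test} is a function of $R$ alone; a test with scores estimated from the order statistic is not a rank test in this sense. A test has \emph{level} $\alpha$ if its size is at most $\alpha$ under every i.i.d.\ law with a density. We write $\|\cdot\|$ for the total variation distance, $|\cdot|$ for the Euclidean norm, and $[x]_\eta:=\max(-\eta,\min(x,\eta))$. The subscript in $\theta_n$ is often dropped. All statements about sequences apply to subsequences as well.

The first two lemmas are versions of standard results (see \cite{JS}, Section~V.4, and \cite{Sw}). A \emph{drift} is a sequence of measurable functions $a_t=a_t(x_1,\dots,x_{t-1})$, and $\Pb^a$ is the law of the sequence defined by $X_t=a_t+\e_t$.

\begin{lemma}\label{hell}
For $f\in\F$, any drifts $a,b$ and any $\eta>0$,
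\[
\|\Pb^a-\Pb^b\|\le C\sqrt\eta+\Pb^a\Big(\sum_{t=1}^n\min\{(a_t-b_t)^2,1\}>\eta\Big).
\]
\end{lemma}

\begin{proof}
We may assume $\eta$ small. Let $\tilde b_t=b_t$ if $\sum_{s\le t}\min\{(a_s-b_s)^2,1\}\le\eta$, and $\tilde b_t=a_t$ otherwise. The Hellinger affinity of $\Pb^a$ and $\Pb^{\tilde b}$ is the mean of $\prod_t\{1-H^2(a_t-\tilde b_t)\}$ under the law whose conditional densities are proportional to $\{f(x-a_t)f(x-\tilde b_t)\}^{1/2}$. By \eqref{shift}, it is at least $1-C\eta$. Hence $\|\Pb^a-\Pb^{\tilde b}\|\le C\sqrt\eta$. The densities of $\Pb^b$ and $\Pb^{\tilde b}$ coincide outside the event $A$ in the statement, so that $\|\Pb^b-\Pb^{\tilde b}\|\le\Pb^{\tilde b}(A)\le\Pb^a(A)+C\sqrt\eta$.
\end{proof}

\begin{lemma}\label{lan}
Let $f\in\F$, and let the functions $a_n:\mathbb R\to\mathbb R$ satisfy $\sup|a_n|\to0$ and $v_n:=n\E a_n^2(\e)=O(1)$. Let $\Q_n$ be the law of the chain $Z_1=\e_1$, $Z_t=a_n(Z_{t-1})+\e_t$, and $L_n$ its likelihood ratio with respect to $\Pb_0$. Then, under $\Pb_0$,
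\[
\log L_n=S_n-\tfrac12\I(f)v_n+\oP(1),\qquad S_n:=\sum_{t=2}^n\varphi_f(\e_t)a_n(\e_{t-1}),
\]
and $S_n$ converges in law to $\mathcal N(0,\I(f)v)$ whenever $v_n\to v$. Consequently $L_n$ is uniformly integrable, $\E_0L_n\to1$, and $\Q_n$ is contiguous to $\Pb_0$.
\end{lemma}

\begin{proof}
Put $b_t=a_n(\e_{t-1})$ and $\varphi_t=\varphi_f(\e_t)$. Chebyshev's inequality gives $\sum b_t^2=v_n+\oP(1)$. After truncation of $\varphi_f$, it also gives $\sum b_t^2\varphi_t^2=\I(f)v_n+\oP(1)$. The Lindeberg condition holds because
\[
\sum\E[b_t^2\varphi_t^2;|b_t\varphi_t|>\delta]\le v_n\E[\varphi_1^2;|\varphi_1|\sup|a_n|>\delta]\to0,
\]
so the martingale central limit theorem applies to $S_n$.

Let $s_t=\{f(\e_t-b_t)/f(\e_t)\}^{1/2}-1$. Given the past, $s_t-b_t\varphi_t/2$ has mean $-H^2(b_t)=-\{\I(f)/8+o(1)\}b_t^2$ and second moment $o(b_t^2)$, uniformly in $t$. Therefore
\[
2\sum s_t=S_n-\tfrac14\I(f)v_n+\oP(1),\qquad\sum s_t^2=\tfrac14\I(f)v_n+\oP(1),\qquad\max|s_t|=\oP(1).
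\]
Expanding $\log L_n=2\sum\log(1+s_t)$ proves the first claim. The last ones follow because $\E_0L_n\le1$ and every limit law of $L_n$ has mean one.
\end{proof}

\begin{lemma}\label{order}
Let $\mu_{(i)}$ and $\mu^*_{(i)}$ be the order statistics of two independent samples of size $N$ from a variable $\mu$ with $|\mu|\le\eta$. Then $\E\sum_i(\mu_{(i)}-\mu^*_{(i)})^2\le6\eta(N\E\mu^2)^{1/2}$.
\end{lemma}

\begin{proof}
We have $(x-y)^2\le4\big|\int_y^x|s|\,ds\big|$. For almost every $s$, the number of $i$ for which $s$ lies between $\mu_{(i)}$ and $\mu^*_{(i)}$ is the absolute difference between the numbers of points above $s$ in the two samples. Its mean is at most $\{2N\Pb(|\mu|\ge|s|)\}^{1/2}$. The quantity to be bounded is thus at most $8\int_0^\eta s\{2N\Pb(|\mu|\ge s)\}^{1/2}ds$. By the Cauchy--Schwarz inequality, this is at most $4\sqrt2\,\eta(N\E\mu^2)^{1/2}$.
\end{proof}

\subsection{The detection boundary}\label{secA}

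The tests constructed here and in Section~\ref{secC} are designed to have optimal orders and short proofs; we do not try to optimize constants. They have two components. The first one detects exceptionally large innovations. It is the rank test $\phi_{\rm ext}$ which rejects when, for some $t<n$,
\[
R_t\in\{1,n\}\quad\text{and}\quad\min(R_{t+1},n+1-R_{t+1})\le\sqrt n .
\]
Its size is at most $4/\sqrt n$. The second component depends on the pairs
\[
(V_j,Y_j):=(X_{5j-1},X_{5j}),\qquad j\le n/5.
\]
In the \emph{reduced model}, by definition, these pairs are i.i.d., $V_j$ has the law of $\e_1+\theta\e_2+\theta^2\e_3+\theta^3\e_4$, and $Y_j=\theta V_j+e_j$, where $e_j$ has density $f$ and is independent of $V_j$.

\begin{lemma}\label{reduce}
Let $f\in\F$, $\theta_n\neq0$ and $\lambda_n=o(\sqrt n)$. If a test $\psi$ based on the pairs has power tending to one in the reduced model, then $\max(\phi_{\rm ext},\psi)$ has power tending to one under $\Pb_{\theta_n}$.
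\end{lemma}

\begin{proof}
The assumption gives $n\Delta^2(\theta)\to0$, hence $n\theta^4\to0$. Call $t$ \emph{large} if $|\theta\e_t|>1$, an event of probability at most $\Delta(\theta)$. With probability tending to one, there are fewer than $\sqrt n/2$ large times, no two of them are consecutive, and $n$ is not large.

Suppose that this holds and that $\max|\e_t|>8\theta^{-2}$. Then $M:=\max|X_t|\ge4\theta^{-2}$. Let $|X_\tau|=M$, so that $R_\tau\in\{1,n\}$. Since $|\e_\tau|\ge(1-|\theta|)M$, the time $\tau$ is large. Thus $\tau<n$ and $|X_{\tau+1}|\ge|\theta|M-1/|\theta|\ge\frac34|\theta|M$. If neither $t$ nor $t-1$ is large, then $|X_t|\le1/|\theta|+1+\theta^2M<\frac34|\theta|M$. Hence fewer than $\sqrt n$ observations are as large as $X_{\tau+1}$ in absolute value, and $\phi_{\rm ext}$ rejects.

It remains to consider the event $\{\max|\e_t|\le8\theta^{-2}\}$, on which $|X_t|\le16\theta^{-2}$ for all $t$. Define $\tilde\e_t=\e_t+[\theta^4X_{t-4}]_{16\theta^2}$ for $t$ of the form $5j-1$, and $\tilde\e_t=\e_t$ otherwise. On that event,
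\[
V_j=\tilde\e_{5j-1}+\theta\tilde\e_{5j-2}+\theta^2\tilde\e_{5j-3}+\theta^3\tilde\e_{5j-4},\qquad Y_j=\theta V_j+\tilde\e_{5j}.
\]
By induction, $\tilde\e_t-\e_t$ is a function of $\tilde\e_1,\dots,\tilde\e_{t-1}$. The squares of these differences sum to at most $256n\theta^4$. By Lemma~\ref{hell}, the law of $(\tilde\e_t)$ is at distance $o(1)$ from $\Pb_0$. The probability that the event occurs and $\psi$ accepts therefore tends to zero.
\end{proof}

Let $m$ be the largest integer such that $N:=2(2^m-1)\le n/10$. Then $N\asymp n$ and $m\asymp\log n$. For $i\le N$, put
\[
s_i:=\operatorname{sign}(Y_i-Y_{N+i}),\qquad D_i:=V_i-V_{N+i}.
\]
Under the null hypothesis, the $s_i$ are independent symmetric signs, independent of all the $V_j$. In the reduced model, they are independent given all the $V_j$, with means $g(\theta D_i)$, where $g(a):=\E\operatorname{sign}(a+e_1-e_2)$. They are also independent given $V_1,\dots,V_N$ only, with means
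\[
\mu_i:=\bar g(\theta V_i),\qquad\bar g(a):=\E g(a-\theta V_1).
\]
The function $g$ is odd and nondecreasing, with $g(\infty)=1$. The density of $e_1-e_2$ is continuous and equals $\int f^2>0$ at the origin. Hence, for some $\delta_0>0$,
\begin{equation}\label{slope}
|g(a)-g(b)|\ge c\min(|a-b|,1)\qquad\text{whenever }|b|\le\delta_0 .
\end{equation}

\begin{lemma}\label{energy}
Let $f\in\F$, $\theta_n\to0$ and $\lambda_n\to\infty$. In the reduced model, each of the sums $\sum_{i\le N}\min(\theta^2D_i^2,1)$ and $\sum_{i\le N}\mu_i^2$ has mean at least $c\lambda_n$, and its ratio to its mean tends to one in probability.
\end{lemma}

\begin{proof}
Let $\Delta_x=\E\min\{\theta^2(\e-x)^2,1\}$. Then $\Delta(\theta)\le2\Delta_x+2\theta^2x^2$, and $\Delta_x\ge c\theta^2$ because $f$ is bounded. So $\Delta_x\ge c\Delta(\theta)$ uniformly for $x$ in a bounded set. Now $V_1$ is the sum of a copy of $\e$ and an independent $\oP(1)$ term, and $V_2=\OP(1)$. For a large enough constant $A$, therefore,
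\[
\E\big[\min\{\theta^2(V_1-V_2)^2,1\};|V_2|\le A\big]\ge c\Delta(\theta).
\]
This settles the first mean. Eventually $\Pb(|\theta V_1|\le\delta_0/2)\ge1/2$, so $\bar g$ satisfies \eqref{slope} with $c/2$ and $\delta_0/2$. Hence $\E\mu_1^2\ge\frac12\E(\mu_1-\mu_2)^2\ge c\Delta(\theta)$. Both sums have i.i.d.\ terms in $[0,1]$, so their variances are at most their means.
\end{proof}

Let $k=\lceil8/\alpha\rceil$. For $N>k$, define $M>0$ and weights $w_i$ by
\[
w_i:=[D_i/M]_1,\qquad\sum_{i\le N}w_i^2=k .
\]
The test $\phi_{\rm S}$ rejects when $|\sum w_is_i|\ge k/2$ or $\phi_{\rm ext}$ rejects. By Chebyshev's inequality, its size is at most $\alpha/2+4/\sqrt n$. It thus has level $\alpha$ for $n\ge n_0(\alpha)$. For smaller $n$, we let it accept, as we do for the similar tests below.

\begin{proposition}\label{boundary}
Let $f\in\F$.
\begin{itemize}
\item[(i)] A test of size at most $\alpha$ under $\Pb_0$ has power at most $\alpha+C\lambda_n^{1/3}$ under $\Pb_{\theta_n}$.
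\item[(ii)] If $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt n)$, the power of $\phi_{\rm S}$ tends to one.
\item[(iii)] Under the same conditions, there are level-$\alpha$ rank tests, depending on $f$ and $\theta_n$, whose power tends to one.
\end{itemize}
In particular, $n_f(\phi_{\rm S};\theta)\asymp1/\Delta(\theta)$ as $\theta\to0$, and no level-$\alpha$ test has a smaller order.
\end{proposition}

\begin{proof}
For (i), apply Lemma~\ref{hell} with $a_t=0$, $b_t=\theta x_{t-1}$ and $\eta=\lambda_n^{2/3}$, and use Markov's inequality. For (ii) and (iii), Lemma~\ref{reduce} allows us to work in the reduced model.

(ii) Put $A=|\theta|M$. For fixed $B\ge1$, Lemma~\ref{energy} shows that $\sum\min(\theta^2D_i^2/B^2,1)>k$ with probability tending to one. Thus $A\to\infty$ in probability. Given the $V_j$, the mean of $\sum w_is_i$ has absolute value $d=\sum|w_i|g(|\theta D_i|)$, and $|\theta D_i|\ge A|w_i|$. If $|w_i|\ge A^{-1/2}$, then $g(|\theta D_i|)\ge g(\sqrt A)$. Otherwise, for $A\ge1$, \eqref{slope} gives $g(|\theta D_i|)\ge c\sqrt A|w_i|$. It follows that $d\ge k-\oP(1)$, and that the conditional variance is at most
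\[
k\{1-g^2(\sqrt A)\}+d/(c\sqrt A)=\oP(d^2).
\]
Chebyshev's inequality concludes.

(iii) Draw an auxiliary sample of size $N$ from the law of $\mu_1$, and arrange it as $\mu^*=(\mu^*_1,\dots,\mu^*_N)$ in the same order as $\mu=(\mu_1,\dots,\mu_N)$. Since $\bar g$ is monotone, this only requires the ranks of $V_1,\dots,V_N$. Reject when $\sum\mu_i^*s_i>|\mu^*|\sqrt{2/\alpha}$ or $\phi_{\rm ext}$ rejects. This is a randomized rank test of level $\alpha$. Let $\ell=N\E\mu_1^2\to\infty$. By Lemma~\ref{energy}, $|\mu|^2$ and $|\mu^*|^2$ are $\ell(1+\oP(1))$. By Lemma~\ref{order}, $|\mu-\mu^*|^2=\OP(\sqrt\ell)$. So $\sum\mu_i^*s_i$ has conditional mean $\ell(1+\oP(1))$ and conditional variance $\OP(\ell)$, which proves (iii).

Finally, (i) gives $n_f(\phi;\theta)\ge c/\Delta(\theta)$ for every level-$\alpha$ test. If $n_f(\phi_{\rm S};\theta)\Delta(\theta)$ tended to infinity along a sequence $\theta\to0$, we could choose $n<n_f(\phi_{\rm S};\theta)$ with $n\Delta(\theta)\to\infty$ and $n\Delta^2(\theta)\to0$, contradicting (ii).
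\end{proof}

\subsection{The case of a specified density}\label{secB}

We now turn from orders to limiting powers. Let $\beta^*_n(\theta)$ be the supremum of the power under $\Pb_\theta$ over all tests that have size at most $\alpha$ under i.i.d.\ sampling from each translate of $f$. Leaving the location unspecified replaces the usual centering of $f$, which is not available here. Let $\beta^{\rm R}_n(\theta)\le\beta_n^*(\theta)$ be the largest power of a level-$\alpha$ rank test.

\begin{proposition}\label{suff}
Let $f\in\F$ and $\alpha\in(0,1)$. Then $\beta^*_n(\theta_n)-\beta^{\rm R}_n(\theta_n)\to0$ for every local sequence $\theta_n$ if and only if $f\in\F_{\rm N}$.
\end{proposition}

\begin{proof}[Proof of sufficiency]
Let $f\in\F_{\rm N}$ and $\lambda_n=O(1)$. For fixed $\eta\in(0,1)$, L\'evy's criterion gives $n\Pb(|\theta\e|>\eta)=o(\lambda_n/\eta^2)$. Choose $\eta_n\to0$ such that $n\Pb(|\theta\e|>\eta_n)\to0$, and apply Lemma~\ref{lan} to
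\[
a_n(x)=[\theta x]_{\eta_n}-m_n,\qquad m_n=\E[\theta\e]_{\eta_n}.
\]
With $c_n=m_n/(1-\theta)\to0$, the variables $X'_t=X_t-c_n$ satisfy $X'_1=\e_1-c_n$ and $X'_t=\theta X'_{t-1}-m_n+\e_t$. By contiguity, the $\Q_n$-probability that the truncation in $a_n$ is ever active tends to zero. By Lemma~\ref{hell}, the law of $X'$ is at distance $o(1)$ from $\Q_n$.

Write a test from the definition of $\beta_n^*$ as a function $\psi$ of $X'$. Then $\E_0\psi\le\alpha$, and its power is $\E_0[\psi L_n]+o(1)$. The rank test $\E_0[\psi|R]$ has level $\alpha$. Since $X$ and $X'$ have the same ranks, its power is $\E_0[\psi\,\E_0(L_n|R)]+o(1)$. It is therefore enough to show that $\E_0|L_n-\E_0(L_n|R)|\to0$.

Work under $\Pb_0$. Take an independent sample from $f$, and arrange it as $\e^*_1,\dots,\e^*_n$ so that its ranks are $R$. Then $\e^*$ is an i.i.d.\ sample, and $\e$ and $\e^*$ are i.i.d.\ given $R$. With obvious notation, $\E_0|L_n-\E_0(L_n|R)|\le\E|L_n-L_n^*|$. By Lemma~\ref{lan}, it remains to prove that $S_n-S_n^*=\oP(1)$.

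For fixed $x,y\in\mathbb R^n$, let $B(x,y)=\sum_{t=1}^n(x_{R_t}-\bar x)(y_{R_{t-1}}-\bar y)$, with $R_0=R_n$. We claim that
\begin{equation}\label{perm}
\E B^2(x,y)\le C|x|^2|y|^2/n .
\end{equation}
Assume that $\bar x=\bar y=0$ and expand the square. Each of the $3n$ products of equal or adjacent terms has mean at most $|x|^2|y|^2/\{n(n-1)\}$. The other products have mean $\sum x_iy_jx_ky_l/\{n(n-1)(n-2)(n-3)\}$, where the sum is over distinct indices. By inclusion--exclusion, that sum equals $|x|^2|y|^2+2(\sum x_iy_i)^2-6\sum x_i^2y_i^2$. This proves \eqref{perm}.

Now take $x_i=\varphi_f(\e_{(i)})$ and $y_i=a_n(\e_{(i)})$, and define $x^*,y^*$ likewise. These four vectors are jointly independent of $R$. Since $\bar x=\oP(1)$, $n\bar y=\OP(1)$ and $\sup|a_n|\to0$, we have $S_n=B(x,y)+\oP(1)$. Hence
\[
S_n-S_n^*=B(x-x^*,y)+B(x^*,y-y^*)+\oP(1).
\]
Here $|y|^2$ and $|x^*|^2/n$ are $\OP(1)$. As $a_n$ is monotone, Lemma~\ref{order} gives $\E|y-y^*|^2\le6\eta_n\lambda_n^{1/2}\to0$. Finally,
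\[
\E|x-x^*|^2/n=\E\{\varphi_f(\e_1)-\varphi_f(\e_1^*)\}^2\to0 .
\]
Indeed, $F(\e_1)$ and $F(\e_1^*)$ are uniform variables, both equal to $R_1/n+\oP(1)$, and $\varphi_f\circ F^{-1}$ is an $L^2$ limit of uniformly continuous functions. An application of \eqref{perm} concludes.
\end{proof}

For the converse, observe that a rank test has the same null rejection probability given any value of the order statistic. This is wasteful when some of these values make the hypotheses much easier to separate than others.

\begin{proof}[Proof of necessity]
Let $f\notin\F_{\rm N}$. There is a sequence $\theta\downarrow0$ along which $G(1/\theta)\ge c\Delta(\theta)$. Take $n=\lfloor\lambda/\Delta(\theta)\rfloor$ with $\lambda>0$ fixed and so small that, by Proposition~\ref{boundary}(i),
\begin{equation}\label{notone}
\beta_n^{\rm R}(\theta)\le(1+\alpha)/2 .
\end{equation}
On $[1/(2\theta),1/\theta]$, the function $nG$ eventually lies between $c\lambda/2$ and $4\lambda$. Let $r=\theta^{-1/2}$. The number of disjoint subintervals of length $2r$ in that interval tends to infinity. Along a subsequence, we can thus choose one of them, $(x-r,x+r)$, such that
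\[
n\Pb(x-r\le|\e|\le x+r)\to0,\qquad nG(x)\to\rho\in(0,\infty).
\]
Let $T=\{t:|\e_t|>x\}$ and $\hat T=\{t:|X_t-X_1|>x\}$. Call a subset of $\{5,\dots,n-1\}$ \emph{sparse} if its elements are at least $5$ apart. Let $\Omega$ be the event that $T$ is sparse, that no $|\e_t|$ lies in $[x-r,x+r]$, and that $|\e_1|\le r/2$. Its probability tends to one.

Define $\kappa>0$ by $\Pb(\e_1-\e_2>-1/4)=1/2+2\kappa$. Fix an integer $K$ such that $\delta:=\exp(-2\kappa^2K)<\alpha(1-\alpha)/8$. The event $A=\{\#T=K\}$ has probability tending to $p=e^{-\rho}\rho^K/K!$. Let $B$ be the shift-invariant event that $\hat T$ is sparse, that $\#\hat T=K$, and that
\begin{equation}\label{count}
\#\{t\in\hat T:(X_{t+1}-X_{t-1})(X_t-X_1)>0\}\le(1/2+\kappa)K .
\end{equation}
We show that
\begin{equation}\label{AB}
\Pb_0(A\setminus B)\le\delta p+o(1),\qquad\Pb_\theta(B)\le\delta p+o(1).
\end{equation}
Given $T$ and $(\e_t)_{t\in T}$, the other innovations are i.i.d., and their common law tends to that of $\e$ in total variation. Let $\sigma_t$ be the sign of $\e_t$. Under $\Pb_0$, on $\Omega$, we have $\hat T=T$, and the count in \eqref{count} is the number of $t\in T$ with $\sigma_t(\e_{t+1}-\e_{t-1})>0$. Given a sparse $T$ of size $K$, that number is binomial $(K,1/2)$. Hoeffding's inequality gives the first bound.

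Under $\Pb_\theta$, work on $B\cap\Omega$. If $t-1\notin\hat T$, then $|X_t-\e_t|\le\theta(x+r/2)\le1$. Consequently $|X_t-X_1-\e_t|<r$, and $t\in\hat T$ if and only if $t\in T$. If $t-1\in\hat T\cap T$, then $t$ belongs to neither set, since both are sparse. By induction, $\hat T=T$. For $t\in T$, both $X_t$ and $X_t-X_1$ thus have sign $\sigma_t$, while $\theta|X_t|\ge1/2$ and $|X_{t-2}|\le|\e_{t-2}|+1$. Hence
\[
\sigma_t(X_{t+1}-X_{t-1})\ge\tfrac12+\sigma_t(\e_{t+1}-\e_{t-1})-\theta(|\e_{t-2}|+1).
\]
Outside an event of vanishing probability, the count in \eqref{count} is therefore at least the number of $t\in T$ with $\sigma_t(\e_{t+1}-\e_{t-1})>-1/4$. Given a sparse $T$ of size $K$, that number is asymptotically binomial $(K,1/2+2\kappa)$. Hoeffding's inequality gives the second bound in \eqref{AB}.

Let $\psi$ be a most powerful rank test, of size exactly $\alpha$. Under $\Pb_0$, the event $A$ is independent of the ranks, so $\E_0[\psi1_B]\ge(\alpha-\delta)p-o(1)$. With $\gamma=\alpha p/2$, consider the shift-invariant test
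\[
\psi'=(1-\gamma)\psi1_{B^c}+\gamma .
\]
Its size is at most $\alpha-(\alpha-\delta)p+\gamma+o(1)$, which is eventually less than $\alpha$. By \eqref{notone} and \eqref{AB}, its power exceeds $\beta^{\rm R}_n(\theta)$ by at least
\[
\gamma(1-\alpha)/2-\delta p-o(1)\ge p\alpha(1-\alpha)/8-o(1).
\]
Setting $\theta_n=0$ for the remaining sample sizes gives a local sequence along which $\beta^*_n-\beta_n^{\rm R}$ does not tend to zero.
\end{proof}

\subsection{The case of an unspecified density}\label{secC}

The rank tests of Propositions~\ref{boundary} and~\ref{suff} depend on $f$. Under finite variance, using van der Waerden scores instead of the optimal ones only affects constants. We now show that no rank test has this property on the whole of $\F$, or even on $\F_{\rm N}$.

Split $\{1,\dots,N\}$ into $2m$ consecutive blocks, of sizes $1,2,\dots,2^{m-1},2^{m-1},\dots,2,1$. For a block $B$, write $i\sim B$ if the rank of $V_i$ among $V_1,\dots,V_N$ belongs to $B$. Put
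\[
T_B:=(\#B)^{-1/2}\sum_{i\sim B}s_i,\qquad W:=\sum_BT_B^2 .
\]
Under the null hypothesis, $W$ has mean $2m$ and variance at most $4m$. Let $\phi_{\rm R}$ reject when $W\ge2m+\sqrt{8m/\alpha}$ or $\phi_{\rm ext}$ rejects. This is a level-$\alpha$ rank test, which depends neither on $f$ nor on $\theta$.

\begin{proposition}\label{price}
\begin{itemize}
\item[(i)] For every $f\in\F$, the power of $\phi_{\rm R}$ tends to one if $\lambda_n/\sqrt{\log n}\to\infty$ and $\lambda_n=o(\sqrt n)$.
\item[(ii)] Let $\psi_n$ be any sequence of level-$\alpha$ rank tests, and let $0<\ell_n=o(\sqrt{\log n})$. There exist a symmetric $f\in\F_{\rm N}$, a subsequence of sample sizes and alternatives $\theta_n>0$ such that, along the subsequence,
\[
\lambda_n\ge\ell_n,\qquad\lambda_n\to\infty,\qquad\lambda_n=O(\log n),\qquad\limsup\E_{\theta_n}\psi_n\le\alpha .
\]
Along the same subsequence, the power of $\phi_{\rm S}$ tends to one.
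\end{itemize}
\end{proposition}

\begin{proof}[Proof of (i)]
Work in the reduced model, conditionally on $V_1,\dots,V_N$. Let $\Lambda=\sum\mu_i^2$ and $d_B=\E T_B$. The $\mu_i$ are monotone in the ranks of the $V_i$. If $B$ has two neighbours $B'$ and $B''$, each $\mu_i$ with $i\sim B$ thus lies between the averages of $\mu$ over these neighbours. The sizes of adjacent blocks differ by a factor of at most two, so
\[
\sum_{i\sim B}\mu_i^2\le2(d_{B'}^2+d_{B''}^2).
\]
The two end blocks are singletons, for which $\mu_i^2=d_B^2$. Summing over the blocks, and using the Cauchy--Schwarz inequality for the upper bound, we get $\Lambda/4\le\sum d_B^2\le\Lambda$.

Next, $\E T_B^2=d_B^2+1-(\#B)^{-1}\sum_{i\sim B}\mu_i^2$, and only six blocks have fewer than eight elements. Hence $\E W\ge2m+\Lambda/8-6$. The variables $T_B-d_B$ are independent, with bounded fourth moments, so $\operatorname{Var}W\le C(\Lambda+m)$. By Lemma~\ref{energy}, $\Lambda/\sqrt m\to\infty$ in probability. Chebyshev's inequality and Lemma~\ref{reduce} conclude.
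\end{proof}

\begin{proof}[Proof of (ii)]
We draw $f$ at random, and bound the average power.

\emph{Step 1: the densities.} Let $r(y)$ be the multiple of $(1-y^2)^21_{\{|y|\le1\}}$ such that $r\ge0$ and $\int r^2=1$. Let $\xi$ have density $r^2$, and let $K$ be independent of $\xi$, with $\Pb(K=j)=\Pb(K=-j)=2^{-j-1}$ for $j\ge1$. For $v\in\{0,1\}^{\mathbb N}$, put
\[
d_j=-d_{-j}=4j+\sum_{i=1}^jv_i2^{i/2}\le8\cdot2^{j/2},
\]
and let $f_v$ be the density of $\e=d_K+\xi$. It is a symmetric mixture of translates of $r^2$ with disjoint supports, so $\I(f_v)=\I(r^2)<\infty$. For $d_j+1\le x<d_{j+1}+1$, we have $G(x)\le2^{-j}$ and $U(x)\ge\sum_{i\le j}2^{-i}d_i^2$. Hence
\begin{equation}\label{tails}
\sup_xx^2G(x)\le C,\qquad U(d_j+1)\ge v_1+\dots+v_j .
\end{equation}

Choose integers $j_k$ such that, with $n_k=16^{j_k}$,
\[
j_{k+1}\ge2j_k,\qquad\sqrt{j_k}\ge8^k\max(1,\ell_{n_k}).
\]
Let the $v_i$ be independent Bernoulli variables, with means $\pi_i=2^{-k}j_k^{-1/2}$ for $j_k<i\le2j_k$, and $\pi_i=0$ for all other $i$. Then $\sum\pi_i^2\le1$. By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely $\sum_{i\le2j_k}v_i\ge2^{-k-1}\sqrt{j_k}$ for all large $k$. By \eqref{tails}, $f_v\in\F_{\rm N}$ almost surely.

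From now on, take $n=n_k$, $h=1/k$ and $\theta=h/\sqrt n$. For large $k$, we have $1/\theta\ge d_{2j_k}+1$. Almost surely, then, for all large $k$,
\[
\lambda_n\ge h^2U(1/\theta)\ge\frac{4^k}{2k^2}\max(1,\ell_n).
\]
Also $\lambda_n=2h^2\int_0^{1/\theta}xG(x)\,dx=O(\log n)$. It is now enough to show that the power of $\psi_n$, averaged over $v$, is at most $\alpha+o(1)$. Indeed, by Fatou's lemma, the lower limit of the power is then at most $\alpha$ for a set of $v$ of positive probability, and we may pass to a further subsequence. The claim on $\phi_{\rm S}$ follows from Proposition~\ref{boundary}.

\emph{Step 2: what the ranks depend on.} Write $\e_t=d_{K_t}+\xi_t$ and $Z_t=X_t-d_{K_t}$. Then
\[
Z_t=a_t+\theta Z_{t-1}+\xi_t,\qquad a_t=\theta d_{K_{t-1}},
\]
with $a_1=Z_0=0$. The law of the labels $K_t$ depends neither on $v$ nor on $\theta$. By Daniels' theorem \cite{Dan}, the uniform empirical distribution function $F_n$ satisfies $\Pb(\sup_uF_n(u)/u>1/h)=h$. With probability at least $1-h$, therefore,
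\begin{equation}\label{labels}
\#\{t:|K_t|\ge j\}\le2^{1-j}n/h\qquad\text{for all }j\ge1 .
\end{equation}
Fix labels satisfying \eqref{labels}. All bounds below are uniform in these labels and in $v$. We have $2^{|K_t|}\le2n/h$, so $|a_t|\le C\sqrt h$, and $|Z_t|<2$ for large $k$. The points $d_j$ are at least $4$ apart. Hence the ranks of the $X_t$ are the lexicographic ranks of the pairs $(K_t,Z_t)$, and $\psi_n$ is a function of these pairs which does not depend on $v$. When applied to the i.i.d.\ pairs $(K_t,\xi_t)$, this function has unconditional mean at most $\alpha$. It remains to show that, given the labels, the law of $Z$ averaged over $v$ is at distance $o(1)$ from the law of $(\xi_1,\dots,\xi_n)$.

\emph{Step 3: two approximations.} Since $\sum\theta^2Z_{t-1}^2\le4h^2$, Lemma~\ref{hell} allows us to delete the term $\theta Z_{t-1}$, at a cost $O(h)$. The $Z_t$ are then independent, with densities $r^2(y-a_t)$. We replace these with
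\[
q_a=\frac{(r-ar')^2}{1+a^2\int r'^2},\qquad a=a_t,
\]
which are densities because $\int rr'=0$. As $r'$ is Lipschitz, the squared Hellinger distance between $r^2(\cdot-a)$ and $q_a$ is at most $Ca^4$. By \eqref{labels},
\[
\sum_ta_t^4\le C\theta^4\,\frac nh\sum_{2^j\le2n/h}2^j\le Ch^2 ,
\]
so this replacement also costs $O(h)$.

\emph{Step 4: the second moment.} The variable $\zeta=r'(\xi)/r(\xi)$ is symmetric, with a finite fourth moment. For $0\le aa'\le1$, it follows that
\[
\int_{-1}^1\frac{q_aq_{a'}}{r^2}=\frac{1+(a^2+a'^2+4aa')\E\zeta^2+a^2a'^2\E\zeta^4}{(1+a^2\E\zeta^2)(1+a'^2\E\zeta^2)}\le1+Caa' .
\]
Let $v'$ be an independent copy of $v$, with associated $d'_j$ and $a'_t$. Note that $a_t$ and $a'_t$ have the same sign. The likelihood ratio of the averaged law, with respect to the law of $(\xi_t)$, thus has second moment at most $\E\exp(C\sum_ta_ta'_t)$. By \eqref{labels},
\[
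\sum_ta_ta'_t\le2h\sum_{j\ge1}2^{-j}d_jd'_j\le Ch+2h\langle v,\Gamma v'\rangle,\qquad\Gamma_{il}=2^{1-|i-l|/2}.
\]
The matrix $\Gamma$ is symmetric, with row sums at most $12$. Use $e^y-1\le2y$ on $[0,1]$, and integrate first over $v$, then over $v'$. For $0\le s\le1/24$, this gives
\[
\E e^{s\langle v,\Gamma v'\rangle}\le\E e^{2s\langle\pi,\Gamma v'\rangle}\le e^{4s\langle\pi,\Gamma\pi\rangle}\le e^{48s}.
\]
The second moment is therefore $1+O(h)$, and the total variation distance is $O(\sqrt h)$.
\end{proof}

Since $\phi_{\rm S}$ has level $\alpha$ under all densities, the factor $\sqrt{\log n}$ is not a price for distribution-freeness. It is the price for discarding the order statistic when the tails of $f$ are unknown.

\subsection{Rank autocorrelations}\label{secD}

Fix a lag $k\ge1$. Let $T_n$ be the statistic
\[
\sum_{t=k+1}^nJ_1\Big(\frac{R_t}{n+1}\Big)J_2\Big(\frac{R_{t-k}}{n+1}\Big),
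\]
standardized by its exact null mean and variance. We assume that the scores $J_1,J_2$ are not almost everywhere constant, and that each is a difference of two monotone functions bounded in absolute value by $C|\log(u(1-u))|$. This covers the Spearman--Wald--Wolfowitz, Wilcoxon and van der Waerden autocorrelations. We also allow $T_n$ to be the standardized Kendall autocorrelation of \cite{FGH}. Let $\phi_T$ be the one- or two-sided test based on $T_n$, with exact level $\alpha$.

Two properties of $T_n$ are needed. First, under $\Pb_0$,
\begin{equation}\label{rep}
T_n=n^{-1/2}\sum_{t=k+1}^n\tilde J_1(F(\e_t))\tilde J_2(F(\e_{t-k}))+\oP(1),
\end{equation}
where $\tilde J_i$ is $J_i$ standardized to mean zero and variance one; see \cite{HIP,HP}. For Kendall's statistic, \eqref{rep} holds with Spearman scores \cite{FGH}.

Second, changing one observation changes $T_n$ by at most $Cn^{-1/2}\log^2n$. Indeed, such a change modifies one rank and shifts a set of consecutive ranks by one unit. Each vector of scores thus moves by $O(\log n)$ in the $\ell^1$ norm, and its entries are $O(\log n)$. For Kendall's statistic, the number of discordances changes by $O(n)$, while its standard deviation is of order $n^{3/2}$.

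Finally, let $\phi^r_{\mathcal N}$ be the test that rejects for large absolute values of the ordinary autocorrelation $r_1=\sum_{t=2}^nX_tX_{t-1}/\sum_{t=1}^nX_t^2$, with its exact critical value under $f$.

\begin{proposition}\label{auto}
Let $f\in\F$.
\begin{itemize}
\item[(i)] If $\E\e^2=\infty$ and $\E|\e|^\delta<\infty$ for some $\delta>0$, then $T_n$ is asymptotically standard normal under every local sequence of alternatives. Hence $\mathrm{ARE}_f(\phi_T/\phi_{\rm S})=0$.
\item[(ii)] If $f$ is symmetric and $G(x)\sim cx^{-\nu}$ with $0<\nu<2$, then, as $\theta\to0$,
\[
n_f(\phi^r_{\mathcal N};\theta)=|\theta|^{-\nu+o(1)},\qquad n_f(\phi_T;\theta)\ge|\theta|^{-2\min(\nu,1)+o(1)} .
\]
Hence $\mathrm{ARE}_f(\phi_T/\phi^r_{\mathcal N})=0$.
\end{itemize}
\end{proposition}

\begin{proof}
By successive maximal couplings and \eqref{shift}, two sequences $X$ and $Z$ with drifts $a$ and $b$ can be constructed so that, given their joint past, $X_t\ne Z_t$ with probability at most $C\min(|a_t-b_t|,1)$. If the expected number of disagreements is $o(\sqrt n/\log^2n)$, then $T_n(X)-T_n(Z)=\oP(1)$.

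(i) Let $\lambda_n=O(1)$ and $\eta=n^{-1/8}$. Let $Z$ be the chain of Lemma~\ref{lan} with $a_n(x)=[\theta x]_\eta$. Then
\[
\Pb(X_t\ne Z_t)\le\Pb(|\theta X_{t-1}|>\eta)+C\eta\,\Pb(X_{t-1}\ne Z_{t-1}).
\]
The inequalities of Markov and Minkowski give
\[
\Pb(|\theta X_{t-1}|>\eta)\le\eta^{-2}\Big(\sum_{j\ge1}\Delta^{1/2}(\theta^j)\Big)^2\le C\eta^{-2}\Delta(\theta).
\]
In the last step, we used $\Delta(\theta^j)\le\Delta(\theta)$ for $j<2/\delta$. For the other $j$, we used $\Delta(\theta^j)\le C|\theta|^{j\delta}$ and $\theta^2\le C\Delta(\theta)$. The expected number of disagreements is thus $O(n^{1/4})$, and it suffices to study $T_n$ under $\Q_n$.

By \eqref{rep} and the martingale central limit theorem, $(T_n,S_n)$ is asymptotically normal under $\Pb_0$ along any subsequence on which $v_n$ converges. The limiting covariance is zero for $k\ge2$. For $k=1$, it is the limit of
\[
\E[\tilde J_1(F(\e))\varphi_f(\e)]\;\E[\tilde J_2(F(\e))\sqrt n\,a_n(\e)].
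\]
The functions $\sqrt n\,a_n$ are bounded in $L^2(f)$. They tend to zero pointwise, because $\E\e^2=\infty$ implies $n\theta^2=\lambda_n\theta^2/\Delta(\theta)\to0$. So they tend to zero weakly, and the limiting covariance is zero again. By Le Cam's third lemma, $T_n$ is asymptotically standard normal under $\Q_n$. Together with Proposition~\ref{boundary}, this gives $n_f(\phi_T;\theta)\Delta(\theta)\to\infty$, and the ARE is zero.

(ii) Here $\Delta(\theta)\asymp|\theta|^\nu$, so both sample sizes are at least $c|\theta|^{-\nu}$. Let $0<p<\min(\nu,1)$, and couple $X$ with an i.i.d.\ sample. The expected number of disagreements is at most $C\sum_t\E|\theta X_{t-1}|^p\le Cn|\theta|^p$. The power of $\phi_T$ therefore tends to $\alpha$ if $n\to\infty$ and $n\le|\theta|^{-q}$ with $q<2p$. This proves the bound on $n_f(\phi_T;\theta)$.

Now let $0<p<\nu$. Since $\e_t$ is symmetric and $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$, we have $\E|\sum\e_tX_{t-1}|^p\le Cn$. Also $X_n=\OP(1)$, and $\sum_{t<n}X_t^2\ge\frac14\max_{t<n}\e_t^2$, where the maximum is of exact order $n^{2/\nu}$ in probability. Hence
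\[
r_1=\theta(1+\oP(1))+\OP(n^{1/p-2/\nu}).
\]
Taking $\theta=0$ shows that the critical value is $O(n^{1/p-2/\nu})$. Given $q>\nu$, choose $p$ such that $2/\nu-1/p>1/q$. The power at $n=\lceil|\theta|^{-q}\rceil$ then tends to one. The last claim follows from $2\min(\nu,1)>\nu$.
\end{proof}

\section{Some explicit values}\label{values}

Table~\ref{tab} specializes the results to Student densities with $\nu$ degrees of freedom. Its first two rows correspond to the entries left blank in Table~2 of \cite{HSV}, and its last row is the classical case. The rows with $\nu<2$ also apply to symmetric stable densities of index $\nu$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|ccc|}
\hline
$\nu$ & optimal order & Spearman, Kendall, van der Waerden & $\beta^*_n-\beta^{\rm R}_n\to0$\\
\hline\hline
$0.1$ & $\theta^{-0.1}$ & at least $\theta^{-0.2+o(1)}$ & no\\
$1$ & $\theta^{-1}$ & at least $\theta^{-2+o(1)}$ & no\\
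$1.5$ & $\theta^{-1.5}$ & at least $\theta^{-2+o(1)}$ & no\\
$2$ & $\theta^{-2}/\log(1/\theta)$ & larger than optimal order & yes\\
$>2$ & $\theta^{-2}$ & $\theta^{-2}$ & yes\\
\hline
\end{tabular}
\caption{Orders of the sample sizes needed, as $\theta\downarrow0$, by the best tests and by lag-one rank autocorrelations under Student innovations. The last column indicates whether rank tests attain the power envelope along all local sequences.}\label{tab}
\end{table}

Under Cauchy innovations, for example, the three rank autocorrelations need at least roughly the square of the number of observations that suffices for $\phi_{\rm S}$, or for the exactly calibrated ordinary autocorrelation. At $\nu=2$, their efficiency is still zero, although the ranks themselves lose no local power. The two phenomena thus have different boundaries: finite variance for the classical rank autocorrelations, and attraction to the normal law for the ranks.

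\end{document}
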